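# A Short Proof of the Expressive Completeness of Disjunctive Embedded Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and You proved that finite sets of disjunctive embedded dependencies (DEDs) define exactly the recursively enumerable ontologies for conjunctive query answering. We give a short, self-contained proof in their setting, where the database and query schemas are finite and disjoint, and machines read inputs that do not record the names of constants. An ontology is first written as a recursively enumerable set of DEDs. This set is then replaced by a finite one by means of a satisfaction predicate, following an idea of Kleene and of Craig and Vaught. The proof neither orders the database nor writes it on a tape, and it uses no chase and no minimal models.

## 1 Introduction

In Ontology-based Conjunctive Query Answering (OCQA), one asks whether a database $D$ and a theory $\Sigma$ together entail a conjunctive query $q$. The behaviour of $\Sigma$ is described by the set of pairs $(D,q)$ for which the answer is positive. To measure the expressiveness of a rule language is to determine which sets of pairs arise in this way.

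Zhang, Zhang and You [2016] settled this question for disjunctive embedded dependencies (DEDs). Over finite disjoint schemas, a set of pairs is defined by finitely many DEDs iff it satisfies three closure conditions and is recursively enumerable, under an encoding that omits the names of constants. Later characterizations of rule languages build on this theorem [Zhang *et al.*, 2020; Zhang and Jiang, 2022].

The original proof runs a Turing machine on the database. It guesses a linear order, neutralizes the wrong guesses, and defines arithmetic in order to lay the input out on a tape. Since rules cannot detect that a fact is absent, the machine is first converted to a special nondeterministic form. It is then simulated on all queries and all sequences of choices, and the accepted queries are copied into the model. Correctness is argued through minimal models.

All of this can be avoided if the machine only *lists rules* and never reads the database. Our proof has two steps. Firstly, one DED for each pair in the ontology gives a recursively enumerable set of DEDs that defines it (Section 3). This step comes from the original paper, and we reprove it. Secondly, every recursively enumerable set of DEDs over a finite schema can be replaced by a finite set with auxiliary relation symbols (Section 5). The reason is that the clauses of Tarski's definition of satisfaction, read from a formula to its subformulas, are themselves DEDs. The use of a satisfaction predicate to obtain finite axiomatizations is due to Kleene [1952] and Craig and Vaught [1958], but we do not invoke their theorem. Every rule of the construction is displayed, and the only outside result needed for it is that register machines accept the recursively enumerable relations.

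## 2 Preliminaries

**Databases and instances.** Constants form a countably infinite set, which we identify with $\mathbb N$. A *schema* is a finite set of relation symbols, possibly nullary. An *atom* is a relation atom or an equality, and a *fact* is a relation atom without variables. An *instance* is a set of facts, and a *database* is a finite instance. We write $adom(I)$ for the set of constants in $I$, and $I|_{\mathcal R}$ for the set of facts of $I$ over the schema $\mathcal R$.

In an instance, each constant denotes itself and quantifiers range over $\mathbb N$. For the queries and rules below, any other nonempty domain containing the constants involved would give the same truth values.

**Queries and existential rules.** A *boolean conjunctive query (BCQ)* $q$ is the existential closure of a nonempty conjunction of relation atoms. Its set of constants is $const(q)$. A conjunction of BCQs is regarded as a BCQ by renaming variables apart.

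A *DED* is a constant-free sentence

$$\forall\vec x\,\big(\phi\to\exists\vec z_1\psi_1\lor\dots\lor\exists\vec z_k\psi_k\big),\qquad k\ge1. \tag{1}$$

The *body* $\phi$ is a possibly empty conjunction of relation atoms containing every variable of $\vec x$, and each $\psi_i$ is a nonempty conjunction of atoms. A DED with $k=1$ and no equality is a *tuple-generating dependency (TGD)*. We omit the universal quantifiers and use commas for conjunctions in bodies. We write $D\cup\Sigma\models q$ if every instance that contains $D$ and satisfies $\Sigma$ also satisfies $q$.

**Register machines.** A register machine has finitely many registers, each holding a natural number, and a finite list of instructions of three kinds:

- *halt*;
- *add*$(j,\ell')$: increase register $j$ by one and go to instruction $\ell'$;
- *test*$(j,\ell',\ell'')$: if register $j$ is zero, go to $\ell'$; otherwise decrease it by one and go to $\ell''$.

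For every recursively enumerable $P\subseteq\mathbb N^k$ there is a register machine that, started at instruction 1 with contents $(\vec n,0,\dots,0)$, halts iff $\vec n\in P$ [Shepherdson and Sturgis, 1963; Minsky, 1967].

## 3 OCQA ontologies

We recall the definitions of Zhang *et al.* [2016], and then express ontologies by infinite sets of DEDs. Throughout, $\mathcal D$ and $\mathcal Q$ are disjoint schemas.

### 3.1 The semantic definition

**Definition 1.** A *quasi-OCQA ontology* over $(\mathcal D,\mathcal Q)$ is a set $O$ of pairs $(D,q)$, where $D$ is a database over $\mathcal D$, $q$ is a BCQ over $\mathcal Q$, and $const(q)\subseteq adom(D)$. It is an *OCQA ontology* if the following hold:

1. If $(D,q)\in O$ and $(D,q')\in O$, then $(D,q\land q')\in O$.
2. If $(D,q)\in O$ and $q\models q'$, then $(D,q')\in O$.
3. If $(D,q)\in O$, and $h(D)\subseteq D'$ for a database $D'$ over $\mathcal D$ and an injection $h:adom(D)\to\mathbb N$ fixing $const(q)$, then $(D',q)\in O$.

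We call $O$ *generic* if $(D,q)\in O$ implies $(h(D),h(q))\in O$ for every injection $h:adom(D)\to\mathbb N$.

**Definition 2.** A set $\Sigma$ of DEDs, over a schema containing $\mathcal D\cup\mathcal Q$, *defines* $O$ if, for all databases $D$ over $\mathcal D$ and BCQs $q$ over $\mathcal Q$, we have $(D,q)\in O$ iff $D\cup\Sigma\models q$.

### 3.2 Expressing ontologies by infinitely many rules

Let $(E,p)\in O$ and $adom(E)=\{a_1,\dots,a_n\}$. Replace each $a_i$ in $E$ and $p$ by a new variable $x_i$, obtaining $E(\vec x)$ and $p(\vec x)$. Let $\sigma_{E,p}$ be the DED

$$\bigwedge E(\vec x)\ \to\ p(\vec x)\lor\bigvee_{i<j}x_i=x_j. \tag{2}$$

An instance $J$ satisfies $\sigma_{E,p}$ iff $J\models h(p)$ for every injection $h:adom(E)\to\mathbb N$ with $h(E)\subseteq J$. Put $\Gamma_O=\{\sigma_{E,p}:(E,p)\in O\}$.

**Proposition 1.** *If $O$ is a generic OCQA ontology over $(\mathcal D,\mathcal Q)$, then $\Gamma_O$ defines $O$.*

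*Proof.* If $(D,q)\in O$, then $D\cup\Gamma_O\models q$: apply $\sigma_{D,q}$ with the identity as $h$.

Conversely, assume $D\cup\Gamma_O\models q$. For each $p$ with $(D,p)\in O$, let $[p]$ be the set of atoms of $p$ with the variables replaced by fresh constants. These constants are chosen outside $adom(D)\cup const(q)$, and distinct for distinct variables and distinct queries. Let

$$U=D\cup\bigcup\{[p]:(D,p)\in O\}.$$

We check that $U\models\Gamma_O$. Let $(E,p)\in O$ and $h(E)\subseteq U$ with $h$ injective. The schemas are disjoint, so $h(E)\subseteq D$. Genericity gives $(h(E),h(p))\in O$, and Condition 3 gives $(D,h(p))\in O$. Hence $[h(p)]\subseteq U$, and so $U\models h(p)$.

It follows that $U\models q$. Only finitely many facts are needed for this, all over $\mathcal Q$. So $[p_1]\cup\dots\cup[p_k]\models q$ for some $k\geq1$ and some $p_1,\dots,p_k$ with $(D,p_i)\in O$. This finite instance maps into every model of $p_1\land\dots\land p_k$ by a map that moves only the fresh constants, and such a map preserves $q$. Thus $p_1\land\dots\land p_k\models q$, and Conditions 1 and 2 yield $(D,q)\in O$. □

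## 4 Recursively enumerable OCQA ontologies

### 4.1 Machines that recognize ontologies

Zhang *et al.* [2016] encode a pair $(D,q)$ by numbering the constants of $D$ and the variables of $q$, and tabulating which atoms over the numbered terms occur in $D$ and in $q$. The names of the constants are not recorded. From a code, one can compute the pair up to renaming of constants and logical equivalence of the query.

**Definition 3.** An OCQA ontology $O$ is *recursively enumerable* if some Turing machine accepts a code of $(D,q)$, whatever numbering is used, exactly when $(D,q)\in O$.

Equivalently, *$O$ is generic and its pairs can be listed by an algorithm.* Indeed, pairs that differ by a renaming have the same codes, and a recognizing machine can be run on all pairs in parallel. Conversely, a machine can decode its input and wait for the resulting pair to be listed. This is correct by genericity and Condition 2.

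*Remark 1.* The original paper does not specify the numbering. Its construction runs the machine on an arbitrarily guessed order of the constants, so it too needs correctness for every numbering. Zhang and Jiang [2022] state genericity as an explicit axiom. Nothing is lost by it, since every ontology defined by DEDs is generic, as shown below.

### 4.2 Expressive completeness

We can now state the main theorem, which is Theorem 7 of [Zhang *et al.*, 2016].

**Theorem 2.** *Let $\mathcal D,\mathcal Q$ be finite disjoint schemas. A quasi-OCQA ontology over $(\mathcal D,\mathcal Q)$ is defined by a finite set of DEDs iff it is a recursively enumerable OCQA ontology.*

The next section contains the proof.

## 5 Proof of the main theorem

We begin with the direction "only-if". Let a finite set $\Sigma$ of DEDs define $O$. Conditions 1 and 2 are immediate. As $\Sigma$ has no constants, entailment is invariant under permutations of $\mathbb N$, and it is also monotone in the database. Every injection from a finite subset of $\mathbb N$ into $\mathbb N$ extends to a permutation, so we obtain genericity and Condition 3.

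By the Löwenheim–Skolem theorem, $D\cup\Sigma\models q$ iff $q$ is a first-order consequence of $D$, $\Sigma$ and the inequalities between distinct constants. By the completeness theorem, the pairs in $O$ can therefore be listed.

### 5.1 General idea of the proof

The direction "if" rests on the following statement, which does not mention ontologies.

**Proposition 3.** *Let $\Gamma$ be a recursively enumerable set of DEDs over a finite schema $\mathcal R$. There is a finite set $\Sigma$ of DEDs, over a schema containing $\mathcal R$, such that an instance $J$ over $\mathcal R$ satisfies $\Gamma$ iff $J=I|_{\mathcal R}$ for some model $I$ of $\Sigma$.*

To deduce Theorem 2, let $O$ be a recursively enumerable OCQA ontology. Then $\Gamma_O$ is recursively enumerable, and it defines $O$ by Proposition 1. Apply Proposition 3 to $\Gamma_O$ with $\mathcal R=\mathcal D\cup\mathcal Q$. Whether $I$ contains $D$, and whether it satisfies $q$, depend only on $I|_{\mathcal R}$. Hence $D\cup\Sigma\models q$ iff $D\cup\Gamma_O\models q$, and $\Sigma$ defines $O$.

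It remains to prove Proposition 3. The set $\Sigma$ will generate the Gödel numbers of the members of $\Gamma$, declare them satisfied, and pass satisfaction down to subformulas until atoms are reached.

### 5.2 Defining recursively enumerable relations

The following lemma is a standard fact about Horn rules; compare [Tärnlund, 1977]. We use the same name for a relation and for its symbol.

**Lemma 4.** *For any finite list of recursively enumerable relations on $\mathbb N$, there is a finite set $\Pi$ of TGDs, over their symbols and fresh ones, such that:*

*(a) $\Pi$ has a model $N$ in which each listed symbol denotes its relation;*

*(b) for every model $I$ of $\Pi$ there is a map $n\mapsto\widehat n$ such that $P(\widehat n_1,\dots,\widehat n_k)\in I$ whenever $P$ is listed and $(n_1,\dots,n_k)\in P$.*

*Proof.* Start with the rules

$$\to\exists x\,(\mathsf{Zero}(x)\land\mathsf{Num}(x)) \tag{3}$$

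$$\mathsf{Num}(x)\to\exists y\,(\mathsf{Succ}(x,y)\land\mathsf{Num}(y)). \tag{4}$$

For each listed $P\subseteq\mathbb N^k$, take a register machine for $P$, say with $r$ registers, and a fresh $r$-ary symbol $\mathsf H_\ell$ for each instruction $\ell$. Let $\vec x=x_1,\dots,x_r$, and let $\vec x[j/y]$ be $\vec x$ with $x_j$ replaced by $y$. Add (5) if instruction $\ell$ is *halt*, (6) if it is *add*$(j,\ell')$, and both (7) and (8) if it is *test*$(j,\ell',\ell'')$. Finally, add (9).

$$\mathsf{Num}(x_1),\dots,\mathsf{Num}(x_r)\to\mathsf H_\ell(\vec x) \tag{5}$$

$$\mathsf{Succ}(x_j,y),\ \mathsf H_{\ell'}(\vec x[j/y])\to\mathsf H_\ell(\vec x) \tag{6}$$

$$\mathsf{Zero}(x_j),\ \mathsf H_{\ell'}(\vec x)\to\mathsf H_\ell(\vec x) \tag{7}$$

$$\mathsf{Succ}(y,x_j),\ \mathsf H_{\ell''}(\vec x[j/y])\to\mathsf H_\ell(\vec x) \tag{8}$$

$$\mathsf{Zero}(z),\ \mathsf H_1(x_1,\dots,x_k,z,\dots,z)\to P(x_1,\dots,x_k) \tag{9}$$

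For (a), give $\mathsf{Zero}$, $\mathsf{Succ}$, $\mathsf{Num}$ and $P$ their standard meanings, and let $\mathsf H_\ell(\vec n)$ hold iff the machine halts when started at $\ell$ with contents $\vec n$.

For (b), use (3) and (4) to choose $\widehat0,\widehat1,\dots$, not necessarily distinct, such that $I$ contains $\mathsf{Zero}(\widehat0)$ and all facts $\mathsf{Num}(\widehat n)$ and $\mathsf{Succ}(\widehat n,\widehat{n+1})$. If the machine halts from $\ell$ with contents $\vec n$, then (5)–(8) give $\mathsf H_\ell(\widehat n_1,\dots,\widehat n_r)\in I$, by induction on the length of the run. Now apply (9). □

### 5.3 Defining satisfaction

By a *formula* we now mean an expression in the variables $v_0,v_1,\dots$ generated by

$$\varphi::=P(v_{\vec\imath})\ \mid\ R(v_{\vec\imath})\to\varphi\ \mid\ \varphi\land\varphi\ \mid\ \varphi\lor\varphi\ \mid\ \exists v_i\,\varphi\ \mid\ \forall^{a}v_i\,\varphi. \tag{10}$$

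Here $P\in\mathcal R\cup\{=\}$, $R\in\mathcal R$, and $v_{\vec\imath}$ stands for $v_{i_1},\dots,v_{i_k}$. In an instance $J$ over $\mathcal R$, the quantifier $\forall^a$ ranges over $adom(J)$.

Every universal variable of a DED occurs in its body. So a DED with body $\alpha_1,\dots,\alpha_m$ and conclusion $\psi$ is equivalent to the closed formula

$$\forall^a\vec x\,(\alpha_1\to(\cdots\to(\alpha_m\to\psi)\cdots)).$$

We regard the members of $\Gamma$ as written in this form, and identify formulas with their Gödel numbers. The following finitely many relations on $\mathbb N$ are recursively enumerable.

| Relation | Meaning |
|---|---|
| $\mathsf{Ax}(f)$ | $f\in\Gamma$ |
| $\mathsf{Atom}_P(f,\vec\imath)$ | $f$ is $P(v_{\vec\imath})$ |
| $\mathsf{Imp}_R(f,\vec\imath,g)$ | $f$ is $R(v_{\vec\imath})\to g$ |
| $\mathsf{And}(f,g,g')$ | $f$ is $g\land g'$ |
| $\mathsf{Or}(f,g,g')$ | $f$ is $g\lor g'$ |
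| $\mathsf{Ex}(f,i,g)$ | $f$ is $\exists v_i\,g$ |
| $\mathsf{All}(f,i,g)$ | $f$ is $\forall^a v_i\,g$ |
| $\mathsf{Diff}(i,j)$ | $i\neq j$ |

Let $\Pi$ be given by Lemma 4 for these relations, with all its symbols outside $\mathcal R$. Take four more fresh symbols $\mathsf{Dom}$, $\mathsf{Val}$, $\mathsf{Agree}$ and $\mathsf{Sat}$, and abbreviate $\mathsf{Val}(s,i_1,x_1),\dots,\mathsf{Val}(s,i_k,x_k)$ by $\mathsf{Val}(s,\vec\imath,\vec x)$.

Let $\Sigma$ consist of $\Pi$ and the following DEDs, for all $R\in\mathcal R$ and $P\in\mathcal R\cup\{=\}$. In (11), $x_j$ is any member of $\vec x$.

$$R(\vec x)\to\mathsf{Dom}(x_j) \tag{11}$$

$$\mathsf{Agree}(s,t,i),\ \mathsf{Diff}(i,j),\ \mathsf{Val}(s,j,x)\to\mathsf{Val}(t,j,x) \tag{12}$$

$$\mathsf{Ax}(f)\to\exists s\,\mathsf{Sat}(f,s) \tag{13}$$

$$\mathsf{Sat}(f,s),\ \mathsf{Atom}_P(f,\vec\imath),\ \mathsf{Val}(s,\vec\imath,\vec x)\to P(\vec x) \tag{14}$$

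$$\mathsf{Sat}(f,s),\ \mathsf{Imp}_R(f,\vec\imath,g),\ \mathsf{Val}(s,\vec\imath,\vec x),\ R(\vec x)\to\mathsf{Sat}(g,s) \tag{15}$$

$$\mathsf{Sat}(f,s),\ \mathsf{And}(f,g,g')\to\mathsf{Sat}(g,s)\land\mathsf{Sat}(g',s) \tag{16}$$

$$\mathsf{Sat}(f,s),\ \mathsf{Or}(f,g,g')\to\mathsf{Sat}(g,s)\lor\mathsf{Sat}(g',s) \tag{17}$$

$$\mathsf{Sat}(f,s),\ \mathsf{Ex}(f,i,g)\to\exists x\exists t\,\big(\mathsf{Agree}(s,t,i)\land\mathsf{Val}(t,i,x)\land\mathsf{Sat}(g,t)\big) \tag{18}$$

$$\mathsf{Sat}(f,s),\ \mathsf{All}(f,i,g),\ \mathsf{Dom}(x)\to\exists t\,\big(\mathsf{Agree}(s,t,i)\land\mathsf{Val}(t,i,x)\land\mathsf{Sat}(g,t)\big) \tag{19}$$

### 5.4 Verifying the construction

An *assignment* is a function $\nu:\mathbb N\to\mathbb N$, where $\nu(i)$ is the value of $v_i$. We write $\nu[i\mapsto a]$ for the assignment obtained by changing this value to $a$. We prove the two directions of Proposition 3 in turn.

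**From a model of $\Gamma$ to a model of $\Sigma$.** Let $J\models\Gamma$. The assignments that are zero at all but finitely many places form a countable set, so we may name them by distinct constants. Let $s,t$ range over these assignments. Let $I$ consist of $J$, the model $N$ of Lemma 4(a), and the facts

- $\mathsf{Dom}(a)$ for $a\in adom(J)$;
- $\mathsf{Val}(s,i,a)$ for $s(i)=a$;
- $\mathsf{Agree}(s,t,i)$ whenever $s(j)=t(j)$ for all $j\ne i$;
- $\mathsf{Sat}(\varphi,s)$ whenever $J\models\varphi[s]$.

Then $I|_{\mathcal R}=J$, and $I\models\Pi$ because $N\models\Pi$. Rules (11) and (12) hold by construction, and (13) holds because $J\models\Gamma$. Rules (14)–(19) hold by the definition of satisfaction, with $t=s[i\mapsto x]$ in the last two. Thus $I\models\Sigma$.

**From a model of $\Sigma$ to a model of $\Gamma$.** Let $I\models\Sigma$ and $J=I|_{\mathcal R}$, and take the map $n\mapsto\widehat n$ of Lemma 4(b). Every true statement in the table thus yields a fact of $I$, with hats on its arguments. Say that a constant $s$ *stores* an assignment $\nu$ for $\varphi$ if $\mathsf{Val}(s,\widehat\imath,\nu(i))\in I$ for every variable $v_i$ free in $\varphi$.

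*Claim. If $\mathsf{Sat}(\widehat\varphi,s)\in I$ and $s$ stores $\nu$ for $\varphi$, then $J\models\varphi[\nu]$.*

We use induction on $\varphi$, for all $s$ and $\nu$ at once.

- If $\varphi$ is an atom, the claim follows from (14).
- If $\varphi$ is $R(v_{\vec\imath})\to\psi$ and its premise is true under $\nu$, then (15) gives $\mathsf{Sat}(\widehat\psi,s)\in I$. Since $s$ also stores $\nu$ for $\psi$, the induction hypothesis applies.
- If $\varphi$ is a conjunction or a disjunction, use (16) or (17) in the same way.
- If $\varphi$ is $\exists v_i\,\psi$, then (18) gives $a$ and $t$ such that $I$ contains $\mathsf{Agree}(s,t,\widehat\imath)$, $\mathsf{Val}(t,\widehat\imath,a)$ and $\mathsf{Sat}(\widehat\psi,t)$. Any $v_j$ with $j\neq i$ that is free in $\psi$ is free in $\varphi$, so (12) gives $\mathsf{Val}(t,\widehat\jmath,\nu(j))\in I$. Hence $t$ stores $\nu[i\mapsto a]$ for $\psi$. By the induction hypothesis, this assignment satisfies $\psi$ in $J$.
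- If $\varphi$ is $\forall^a v_i\,\psi$, let $a\in adom(J)$ be arbitrary. By (11), $\mathsf{Dom}(a)\in I$. So (19) gives $t$ with the same three facts, and we conclude as in the previous case.

This proves the claim. For $\gamma\in\Gamma$, rule (13) gives some $s$ with $\mathsf{Sat}(\widehat\gamma,s)\in I$. As $\gamma$ has no free variables, the claim yields $J\models\gamma$. This completes the proofs of Proposition 3 and Theorem 2. □

*Remark 2.* The only rule of $\Sigma$ with an empty body is (3). Some such rule is necessary if the empty database is to entail a query. If one admits only nonempty databases and nonempty bodies, replace (3) by the rules with the same conclusion and body $R(\vec y)$, for $R\in\mathcal D$. This changes nothing on instances that contain a fact over $\mathcal D$.

## 6 Related work and discussions

Theorem 2 is due to Zhang *et al.* [2016]. The dependencies (2) and the instance $U$ are taken from their Propositions 4 and 11; our verification dispenses with their use of the chase and of prime queries. Proposition 3 replaces their convergent machines and the whole construction of their Sections 5.2–5.4. The later work known to us either quotes the theorem or reuses its machine simulation [Zhang *et al.*, 2020; Zhang and Jiang, 2022].

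For a single goal query, Rudolph and Thomazo [2015] showed that TGDs express all recursively enumerable queries closed under homomorphisms. Bourgaux *et al.* [2021] showed that the decidable ones can be expressed with a terminating standard chase. Both proofs write the database on a machine tape. Our construction says nothing about termination, so it does not recover the latter result.

Kleene [1952] and Craig and Vaught [1958] proved that a recursively enumerable first-order theory in a finite signature, with no finite models, has a finitely axiomatized conservative extension using additional predicates. Pakhomov and Visser [2019] give a modern proof. Proposition 3 carries their idea over to DEDs. Their axioms are unrestricted first-order sentences, and the point here is that one direction of each satisfaction clause suffices and has the form of a DED. Similar one-way clauses, with one predicate for each subformula, occur in translations into coherent logic [Dyckhoff and Negri, 2015]. Zhang and Jiang [2022] use a truth predicate on coded ground formulas for another purpose, namely to simulate a disjunctive chase by TGDs. We know of no earlier proof of Theorem 2 along the present lines.

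The method also applies to TGDs. If $\Gamma$ consists of TGDs, then (17) and the equality case of (14) are never used and can be deleted, so that $\Sigma$ consists of TGDs. Suppose now that a recursively enumerable OCQA ontology $O$ contains $(D',h(q))$ whenever $(D,q)\in O$ and $h(D)\subseteq D'$, for $h$ not necessarily injective. The proof of Proposition 1 then works with the equalities omitted from (2), so finitely many TGDs define $O$. A result of this kind was announced by Zhang *et al.* [2016], and Zhang and Jiang [2022] approach it from the DED theorem through two further translations.
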